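# Analyzing Min-Hashing without Exponential Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Cohen et al. on Min-Hashing states that $k\ge 2\delta^{-2}c^{-1}\log\epsilon^{-1}$ independent random permutations suffice to test a given pair of columns against a similarity threshold of at least $c$, with relative tolerance $0<\delta<1$ and failure probability $\epsilon$. We give a short, self-contained proof that uses one counting identity and the sum of an arithmetic progression. It needs no Chernoff bound, generating function, entropy, or Taylor expansion. We prove the false-negative guarantee with the natural logarithm and the false-positive guarantee with the binary logarithm. The original statement leaves the base unspecified, and we show that it is true exactly for bases $1<b\le 16/e^2\approx 2.165$. In particular, its false-positive guarantee fails in base $e$.

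## 1 Introduction

A basic task in data mining is to find the similar columns of a large, sparse 0/1 matrix. Cohen, Datar, Fujiwara, Gionis, Indyk, Motwani, Ullman, and Yang [6] approach it by *Min-Hashing*, a technique that goes back to Cohen [5] and Broder [2]. Each column is replaced by $k$ hash values, and similarity is estimated by the fraction of values on which two columns agree. Theorem 1 of [6] says how large $k$ should be. The argument given there obtains the lower tail by citing the Chernoff bound [3, 13], and it omits the upper tail.

The work therefore lies inside the Chernoff bound. Its textbook proof applies Markov's inequality to $e^{\lambda X}$, evaluates and bounds the expectation, and optimizes $\lambda$. It then bounds the resulting exponent $(1+y)\ln(1+y)-y$ by a quadratic, separately for each sign of $y$. The proofs of Chvátal [4], of Impagliazzo and Kabanets [9], and of Linial and Luria [11], as well as the encoding argument [12], replace the first steps. They all arrive at a relative entropy, which must still be compared with a quadratic; see Mulzer's survey [14]. The arguments of Steinke and Ullman [15] and of Kuszmaul [10] avoid that comparison but lose constant factors in the exponent, so they do not give the stated value of $k$.

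Our proof dispenses with all of these steps and keeps the constants. We move the threshold toward the mean one unit at a time. A step taken at distance $u$ from a mean $\mu$ contributes about $u/\mu$ to the exponent. Starting from distance $t$, the contributions add up to $t^2/(2\mu)$, which is the exponent that the theorem requires.

The closest earlier work is by Arratia and Baxendale [1], who iterate inequalities between neighboring tails using the size-bias approach of Ghosh and Goldstein [7]. The idea of iterating is theirs, as is inequality (3) below, and identity (1) is the standard size-bias identity. Their inequality for the lower tail is too weak for our purpose, because it gives nothing within one unit of the mean. They obtain the quadratic lower-tail exponent from the moment generating function instead. Our contribution is to keep a term that they discard. This replaces $\mu$ by $\mu+1$ in the recursion, which is enough to make the iteration work for all parameters, with no case analysis. Finer estimates of binomial tail ratios, obtained by longer calculations, appear in [16].

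## 2 Summary of Results

Let $C_i$ be the set of rows in which column $c_i$ has a 1. Throughout, we fix two columns that are not both empty, and write
$$p=S(c_i,c_j)=\frac{|C_i\cap C_j|}{|C_i\cup C_j|}$$
for their similarity. As in the analysis of [6], row orders are uniformly random permutations, and probabilities refer to the fixed pair.

Section 3 contains the whole proof of the theorem. Besides counting, it uses only the two convexity bounds
$$1-y\le e^{-y}\qquad\text{and}\qquad 2^y\le 1+y\qquad(0\le y\le 1).$$

The remaining sections are not needed for that proof. Section 4 determines the bases of the logarithm for which the original statement is true, and shows that our recursion proves it in all of them. Section 5 observes that the same proof covers K-Min-Hashing, which uses a single permutation.

## 3 Min-Hashing by Unit Steps

Given a random order of the rows, let $h(c_i)$ be the position of the first row of $C_i$, or $\infty$ if $C_i$ is empty.

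**Proposition 1** ([2, 6]) $\Pr[h(c_i)=h(c_j)]=p$.

Indeed, the first row of $C_i\cup C_j$ is uniformly distributed over that set, and the two values agree exactly when this row lies in $C_i\cap C_j$.

**Definition 1** *Take $k\ge1$ independent random orders. Let $X$ be the number of them in which the two hash values agree, and let $\widehat S=X/k$.*

**Theorem 1** *Let $0<\delta<1$ and $c>0$.*

a) *If $p\ge s^*\ge c$, then $\Pr[\widehat S\le(1-\delta)s^*]\le e^{-\delta^2kc/2}$.*

b) *If $p\le c$, then $\Pr[\widehat S\ge(1+\delta)c]\le 2^{-\delta^2kc/2}$.*

*Hence, for $\epsilon>0$, each probability is at most $\epsilon$ once $k\ge2\delta^{-2}c^{-1}\log_2\epsilon^{-1}$. For part (a), $k\ge2\delta^{-2}c^{-1}\ln\epsilon^{-1}$ suffices.*

We first record the effect of moving a threshold by one unit.

**Lemma 1** *For every real $x\ge0$,*
$$(kp+1)\Pr[X\le x]\le(x+1)\Pr[X\le x+1]\qquad\text{and}\qquad x\Pr[X\ge x]\le kp\,\Pr[X\ge x-1].$$

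**Proof:** Let $Y\le X$ count the agreements in the first $k-1$ orders. Each order gives an agreement with probability $p$, and given that it does, $X$ is distributed as $Y+1$. Summing over the $k$ orders, we get for every set $A$
$$E[X\,\mathbf 1_{X\in A}]=kp\,\Pr[Y+1\in A].\tag{1}$$
Applying this to a lower tail and to an upper tail gives
$$kp\Pr[X\le x]\;\le\;kp\Pr[Y\le x]\;=\;E[X\,\mathbf 1_{X\le x+1}]\;\le\;(x+1)\Pr[X\le x+1]-\Pr[X\le x],\tag{2}$$
$$x\Pr[X\ge x]\;\le\;E[X\,\mathbf 1_{X\ge x}]\;=\;kp\Pr[Y\ge x-1]\;\le\;kp\Pr[X\ge x-1].\tag{3}$$
The last term of (2) may be subtracted because $X$ falls short of $x+1$ by at least 1 whenever $X\le x$. ∎

**Proof of Theorem 1:** Set $\mu=ks^*$ in part (a) and $\mu=kc$ in part (b). The threshold for $X$ lies at distance $t=\delta\mu$ from $\mu$. We move it toward $\mu$ in $q=\lceil t\rceil$ unit steps, and bound the last probability by 1. The steps start at the distances $u=t,\,t-1,\ldots,\,t-q+1$, all in $(0,\mu)$. These distances have sum
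$$T=\frac{q(2t+1-q)}{2}\ge\frac{t(t+1)}{2},$$
since $q$ and $2t+1-q$ lie between $t$ and $t+1$ and add up to $2t+1$.

In part (a) we have $kp\ge\mu$, so Lemma 1 with $x=\mu-u$ gives
$$\Pr[X\le\mu-u]\le\Big(1-\frac{u}{\mu+1}\Big)\Pr[X\le\mu-(u-1)].$$
The factor is at most $e^{-u/(\mu+1)}$. Multiplying over the steps and using $t+1\ge\delta(\mu+1)$,
$$\Pr[X\le\mu-t]\le e^{-T/(\mu+1)}\le e^{-\delta t/2}\le e^{-\delta^2kc/2}.$$

In part (b) we have $kp\le\mu$, so Lemma 1 with $x=\mu+u$ gives
$$\Pr[X\ge\mu+u]\le\Big(1+\frac u\mu\Big)^{-1}\Pr[X\ge\mu+(u-1)].\tag{4}$$
The factor is at most $2^{-u/\mu}$. Multiplying over the steps,
$$\Pr[X\ge\mu+t]\le2^{-T/\mu}\le2^{-t^2/(2\mu)}=2^{-\delta^2kc/2}.\qquad∎$$

The factor 2 in the signature length is thus the 2 in the formula for a triangular number.

## 4 The Base of the Logarithm

Theorem 1 of [6] writes $\log$ without a base. The calculation given there for part (a) works with the natural logarithm, and so does ours. For part (b) the base matters. Even the familiar upper-tail bound $e^{-\delta^2\mu/3}$ is too weak to give the binary version, since $1/3<(\ln 2)/2$. The following theorem shows that our recursion proves everything that is true in this form.

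**Theorem 2** *Let $b>1$. Consider the assertion that, for all columns and parameters as in Theorem 1 and all $\epsilon>0$, the condition $k\ge2\delta^{-2}c^{-1}\log_b\epsilon^{-1}$ implies both of the following.*

a) *If $p\ge s^*\ge c$, then $\widehat S\ge(1-\delta)s^*$ with probability at least $1-\epsilon$.*

b) *If $p\le c$, then $\widehat S\le(1+\delta)c$ with probability at least $1-\epsilon$.*

*This assertion is true if and only if $b\le16/e^2$.*

**Proof:** Suppose $b\le16/e^2$. Then $b<e$, so Theorem 1 gives part (a). For part (b), multiply the inequalities (4) without first simplifying their factors. The logarithm is increasing and concave, so the sum over the steps satisfies
$$\sum_u\ln\Big(1+\frac u\mu\Big)\ge\int_0^t\ln\Big(1+\frac u\mu\Big)du=t\int_0^1\ln(1+\delta v)\,dv\ge\delta t\int_0^1\ln(1+v)\,dv=\delta^2kc\,\ln\frac4e .$$
The failure probability is therefore at most $(16/e^2)^{-\delta^2kc/2}\le b^{-\delta^2kc/2}\le\epsilon$.

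Now suppose $b>16/e^2$. For integers $w\ge3$ and $N\ge1$, take $C_i\subset C_j$ with $|C_i|=1$ and $|C_j|=w$, and set
$$c=p=1/w,\qquad k=wN,\qquad\epsilon=b^{-\delta^2N/2}.$$
The condition on $k$ holds with equality, and the outcome $X=2N$ is a failure in part (b).

If each order gave an agreement with probability $2/w$, then $2N$ would be the most likely of the $k+1$ possible values of $X$. Its probability would then be at least $1/(k+1)$. Changing $2/w$ to $1/w$ multiplies this probability by $\rho^N$, where
$$\rho=\frac14\Big(1+\frac1{w-2}\Big)^{w-2}.$$
Hence $\Pr[X=2N]\ge\rho^N/(wN+1)$. As $w$ grows, $\rho$ tends to $e/4$, which exceeds $b^{-1/2}$. We can therefore fix $w$ and $\delta<1$ with $\rho>b^{-\delta^2/2}$, and then $\Pr[X=2N]>\epsilon$ for all large $N$. ∎

For an explicit counterexample in base $e$, take $c=0.1$, $\delta=0.99$, and $k=4000$, so that $w=10$ and $N=400$. Here $\rho>0.64$ and $e^{-\delta^2/2}<0.62$, while $(64/62)^{400}>2^{12}>4001$.

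## 5 Extensions and Further Work

The proof of Theorem 1 uses independence only to produce a variable $Y\le X$ satisfying (1). Such a variable also exists for the *K-Min-Hashing* scheme of [6]. That scheme draws one random order and takes as its sample the first $k$ rows of $C_i\cup C_j$, or all of them if there are fewer. Its estimate is the fraction of the sample that lies in $C_i\cap C_j$.

**Theorem 3** *The bounds of Theorem 1 also hold when $\widehat S$ is the K-Min-Hashing estimate from one uniformly random order.*

**Proof:** The estimate is exact if $|C_i\cup C_j|\le k$ or $p=0$, so assume that neither holds. Let $X$ count the sampled rows in $C_i\cap C_j$. Fix a row $r\in C_i\cap C_j$, and let $Y$ count the rows of $C_i\cap C_j$ among the first $k-1$ rows of $(C_i\cup C_j)\setminus\{r\}$. These $k-1$ rows are always sampled, so $Y\le X$.

The rank of $r$ in $C_i\cup C_j$ is independent of the relative order of the other rows. Thus $r$ is sampled with probability $k/|C_i\cup C_j|$, independently of $Y$, and in that event $X=Y+1$. The distribution of $Y$ does not depend on the choice of $r$, so summing over $r\in C_i\cap C_j$ gives (1). The rest of Section 3 applies unchanged. ∎

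These bounds also follow from the classical results on sampling without replacement [4, 8], but here no separate tail argument is needed. Our method is aimed at the quadratic exponents that determine signature length, and we do not claim the sharper relative-entropy form of the Chernoff bound. It would be interesting to know whether an approximate version of (1) gives an equally short analysis for hash families of limited independence.
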